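# Exclusive Sparsity Norm Minimization at the Optimal Rate $O(1/k^4)$ via Weighted Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Liu (2015) showed that a smooth convex loss plus the squared exclusive sparsity norm can be minimized at the rate $O(1/k^2)$, even when groups overlap, and described this rate as optimal. Recent methods for the $\ell_1$ ball raise the exponent to 3. We show that the optimal dimension-free exponent is 4.

1. For arbitrary overlapping groups that cover the features, $k$ gradient evaluations give error $O(1/k^4)$. A variant that uses one cone projection and $O(n^2)$ further operations per iteration attains $O(1/k^{5/2})$. For the exclusive SVM we obtain a primal rate $O(1/k^2)$ with no ridge term.
2. For the groups produced by the random grouping scheme, we prove a lower bound against all randomized algorithms. It matches our bound for smooth losses in every parameter, up to an absolute constant.

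## 1 Introduction

Let $\mathcal G=\{g_1,\dots,g_m\}$ be a family of possibly overlapping groups whose union is $\{1,\dots,n\}$. The exclusive sparsity norm of $w\in\mathbb R^n$ is
$$\|w\|_e=\Big(\sum_{g\in\mathcal G}\|w_g\|_1^2\Big)^{1/2}.$$
It makes features in the same group compete with each other. For a convex loss $f$, $\lambda>0$ and $\alpha\ge0$, we study
$$\min_w\ F(w)=f(w)+h(w),\qquad h(w)=\frac\alpha2\|w\|^2+\frac\lambda2\|w\|_e^2. \tag{1}$$

The principal result of Huang and Liu (2015) is the rate $O(1/k^2)$ for (1). That rate is optimal for composite problems in general, but this particular regularizer allows more.

Our first contribution is a faster rate. Suppose that $f\ge0$ has an $L$-Lipschitz gradient and $\kappa=L/\lambda\ge1$. After $k$ gradient evaluations, our error is at most an absolute constant times
$$f(0)\,\min\Big\{1,\ \frac{\kappa}{k^2},\ \frac{\kappa m}{k^3},\ \frac{\kappa^2m^2}{k^4}\Big\}.$$
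The last term is the main new point. Losses of either sign, $\kappa<1$, and non-smooth losses are also covered.

The gain comes from one observation. The slope of a good affine lower model of $f$ has bounded Euclidean norm, so few of its entries are large. The regularizer forces every near-optimal point to have little total mass on the other coordinates. We treat the few large coordinates as a cutting-plane method would, and only the small remaining mass enters the accelerated rate.

Our second contribution is a matching lower bound, which holds once $n\ge256k+2m$.

The table lists the exponents $p$ of dimension-free rates $1/k^p$. The middle column is the best we know how to obtain from earlier work, ignoring logarithms.

| Loss | Earlier work | This paper |
|---|---|---|
| Smooth | 3 | **4**, optimal |
| Smooth, $O(n^2)$ work per iteration | 2 | **5/2** |
| Hinge, no ridge term | 3/2 | **2** |
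| Lipschitz | 1 | **3/2**, optimal |

Except in the second row, the bounds count accesses to the loss and do not count auxiliary computation.

**Notation.**

- $\|\cdot\|$ is the Euclidean or spectral norm. "$L$-smooth" means that the gradient is $L$-Lipschitz in this norm.
- $w_T$ agrees with $w$ on $T$ and is zero elsewhere. The quotient $w/b$ is taken coordinatewise.
- $w^*$ is a minimizer of (1), which exists by coercivity, and $F^*=F(w^*)$.
- A *query* at $x$ returns $f(x)$ and a (sub)gradient, and hence the tangent $\ell_x(w)=f(x)+\langle\nabla f(x),w-x\rangle$.
- $t_k=\min\{1,m/k\}$ for real $k\ge1$.
- The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute in all lemmas, theorems and proofs.

**Organization.** Section 2 discusses earlier work. Section 3 gives the algorithms and their rates, Section 4 the lower bounds, and Section 5 some open questions. The Supplemental Materials contain the proofs.

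## 2 Related Work

For exclusive sparsity, Zhou et al. (2010) obtained the rate $O(1/\sqrt k)$, and Chen et al. (2011) obtained $O(1/k)$ by smoothing. Huang and Liu (2015) reached $O(1/k^2)$ by combining FISTA with cone projections. For the hinge loss they apply FISTA to a dual problem, which requires $\alpha>0$. For disjoint groups, Lin et al. (2023) prove asymptotic superlinear convergence of a proximal point method with Newton inner iterations. Their guarantee involves an instance-dependent error-bound constant.

Cutting-plane methods converge linearly, but their query count grows with $n$. The accelerated quasi-Newton rate $O(\sqrt{n\log k}/k^{5/2})$ of Jiang and Mokhtari (2023) also depends on $n$.

The closest results concern smooth minimization over an $\ell_1$ ball, where Guzmán and Nemirovski (2015) proved the lower bound $\Omega(1/k^3)$. Ouyang (2026) attained it for quadratics by treating a few large coordinates separately. Martínez-Rubio et al. (2026b) and Loginov et al. (2026) attained it up to logarithms for general smooth functions. The corresponding Lipschitz rate is $\widetilde O(1/k)$ (Martínez-Rubio et al., 2026a). With $\|w^*\|_1\le\sqrt m\|w^*\|_e$, and smoothing for the hinge loss, these results account for the exponents 3, 3/2 and 1 in the table. An $\ell_1$ bound on $w^*$ alone cannot give an exponent above 3.

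Our tools have the following sources.

- The outer loop is an accelerated level method (Lan, 2015). Loginov et al. (2026) also use such a loop with a special choice of centers.
- Centroids with respect to a Gaussian weight appear in Bubeck et al. (2020). Extending Gaussian correlation to Gaussian mixtures is an idea of Eskenazis et al. (2018).
- Our dilation rule mixes perceptron and ellipsoid steps, in the spirit of Rodomanov and Nesterov (2023).
- Using a duality gap to identify unimportant features is familiar from safe screening (Fercoq et al., 2015).
- Our hard instances contain a locally smoothed maximum of affine functions, as in Guzmán and Nemirovski (2015).

## 3 Optimization

### 3.1 Preliminary Results

Because the groups cover all features, every $w$ and every index set $T$ satisfy
$$\|w\|\le\|w\|_e,\qquad \|w\|_1\le\sqrt m\,\|w\|_e,\qquad h(w)\ge h(w_T)+h(w_{T^c}). \tag{2}$$

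For an affine function $\ell$ and $D\ge0$, define
$$v(\ell)=\min_w\,(\ell+h)(w),\qquad W(\ell,D)=\{w:(\ell+h)(w)\le v(\ell)+D\}.$$
We call $(y,\ell)$ a *$D$-pair* if $\ell\le f$ and $F(y)\le v(\ell)+D$. Such a pair certifies that $F(y)-F^*\le D$.

The first lemma is the source of the extra power of $k$.

**Lemma 1.** *Let $\ell$ be affine with slope $c$. The following bounds hold for all $w\in W(\ell,D)$.*

*(a) $\|w\|_e^2\le4(\ell(0)-v(\ell)+D)/\lambda$.*

*(b) If $\theta>0$ and $b_i=1+c_i^2/\theta^2$, then $\|w/b\|_e\le\pi\sqrt m\,\theta/\lambda+\sqrt{2D/\lambda}$.*

*(c) If $\|c\|\le G$ and $k\ge1$, there are explicit weights $b_i\ge1$, independent of $w$, such that*
$$\sum_i\log b_i\le k,\qquad \|w/b\|_e^2\le\frac{20G^2t_k}{\lambda^2}+\frac{4D}\lambda .$$

We replace the momentum sequence of an accelerated method by a *center rule*. Such a rule proposes a point $z_1$, receives a unit vector $u_1$ (a *cut*), proposes $z_2$, and so on. Given a depth $r>0$, a point $w$ *survives* cut $j$ if $\langle u_j,z_j-w\rangle\ge r$. The rule has *capacity $M$ on $W$* if, for every sequence of cuts, a point of $W$ can survive the first $J$ cuts only when $J\le M$.

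Fix $R>0$, $s\ge1$, and weights $b_i\ge1$ with $\sum_i\log b_i\le s$. We use two rules.

*Centroid rule.* Let $\nu$ be the probability measure with density proportional to
$$\prod_i\exp\Big(-\sqrt{1+(10w_i/(rb_i))^2}\Big).$$
After $J$ cuts, propose the centroid of $\nu$ restricted to
$$K_J=\{w:\langle u_j,z_j-w\rangle\ge0\text{ for all }j\le J\}.$$

*Dilation rule.* Start with $z=0$ and $H=\operatorname{diag}(b_i^{-2})$, and put $\gamma=1/(4s)$. On receiving $u$, compute $\omega=\sqrt{u^\top H^{-1}u}$.

- If $\omega\le2$, set $z\leftarrow z-\frac r4H^{-1}u$.
- Otherwise set $z\leftarrow z-\frac{\gamma R}{\omega}H^{-1}u$, and then $H\leftarrow H+\frac{\gamma}{\omega^2}uu^\top$.

A dilation update takes $O(n^2)$ operations by the Sherman–Morrison formula.

**Lemma 2.** *(a) The centroid rule has capacity $3s+150\min\{R^2/r^2,\sqrt m\,R/r\}$ on $\{w:\|w/b\|_e\le R\}$.*

*(b) The dilation rule has capacity $16s^2+12R^2/r^2$ on $\{w:\|w/b\|\le R\}$.*

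---

**Algorithm 1: the level routine**

*Input:* $y$, $v$ and $D>0$ with $F(y)\le v+D$; a center rule of depth $r$ and capacity $M$ on a set $W$.

Put $\eta=v+D/2$, $\tau=D/(4r^2)$ and $a=\min\{1,\tau/L\}$. Repeat the following until $\lceil2/a\rceil$ steps have been accepted or more than $M$ cuts have been made.

1. Let $z$ be the current center. Query $x=(1-a)y+az$.
2. Compute $z^+=\operatorname{Prox}_{h/\tau}(z-\nabla f(x)/\tau)$ and $\zeta=(\ell_x+h)(z^+)+\frac\tau2\|z^+-z\|^2$.
3. If $\zeta\le\eta+D/8$, accept the step and set $y\leftarrow(1-a)y+az^+$.
4. Otherwise give the rule the cut $u=(z-z^+)/\|z-z^+\|$, or any unit vector if $z^+=z$.

---

**Lemma 3.** *Let $f$ be convex and $L$-smooth, and let $h$ be any proper closed convex function. Algorithm 1 makes at most $M+4+8Lr^2/D$ queries. According to which stopping condition is met, either*

*(i) the final $y$ satisfies $F(y)\le v+3D/4$; or*

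*(ii) for every $w\in W$, some queried $x$ satisfies $(\ell_x+h)(w)>v+D/2$.*

With the centroid rule and the regularizer of (1), this gives one *phase* of our main method.

**Lemma 4.** *Let $f$ be convex and $L$-smooth, let $(y,\ell)$ be a $D$-pair, and let $k\ge1$. Suppose that $b_i\ge1$, $\sum_i\log b_i\le k$, and $\|w/b\|_e\le R$ on $W(\ell,D)$. Then*
$$O\Big(k+\frac{LR^2t_k}{kD}\Big)$$
*queries produce a $(3D/4)$-pair $(y',\ell')$. Here $v(\ell')\ge v(\ell)$, and $\ell'$ is a convex combination of $\ell$ and tangents of $f$.*

### 3.2 Smooth Loss Function + $\ell_e$ Regularization: Centroid and Dilation Algorithms

Let $f$ be convex and $L$-smooth, and put $\kappa=L/\lambda$. We measure the size of the problem by a number $\Delta>0$, chosen in either of two ways:

- if $f\ge0$, any $\Delta\ge f(0)$;
- for arbitrary $f$, any $\Delta\ge\|\nabla f(0)\|^2/(2\min\{L,\lambda\})$.

Both are available after one query. Define
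$$E(k)=\frac{\Delta}{k^2}\min\{\kappa t_k,\ \kappa^2t_k^2\}.$$

**Theorem 5 (main theorem).** *For every covering family of $m$ groups and every $\alpha\ge0$, a deterministic algorithm making at most $k\ge1$ queries returns a point $y$ with*
$$F(y)-F^*=O\big(\min\{\Delta,E(k)\}\big).$$
*In particular,*
$$F(y)-F^*=O\Big(\frac{L^2m^2\Delta}{\lambda^2k^4}\Big).$$
*The algorithm also returns an affine minorant of $f$ that certifies the bound.*

The bound does not depend on $n$, on the group sizes, or on the amount of overlap. It assumes no strong convexity, sparsity or error bound.

The algorithm repeats Lemma 4 with the weights of Lemma 1. Between queries it computes centroids of explicit log-concave densities and solves explicit convex programs. These steps do not access $f$, but they are expensive.

The dilation rule avoids both steps. We combine it with the two reformulations of Huang and Liu (2015), taking $\alpha=0$.

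- For disjoint groups, the proximal step is their $\ell_1$ cone projection, which costs $O(n\log n)$. Put $\tilde L=L$.
- For overlapping groups, write $w=p-q$ with $p,q\ge0$ and minimize
$$\tilde f(p,q)=f(p-q)+\tfrac\lambda2(p+q)^\top Q(p+q),\qquad Q=\sum_{g\in\mathcal G}\mathbf 1_g\mathbf 1_g^\top. \tag{3}$$
The proximal step is the projection onto the positive cone. The function $\tilde f$ is convex and $\tilde L$-smooth with $\tilde L=2(L+\lambda\|Q\|)$. The matrix $Q$ is formed once.

**Theorem 6.** *Let $\alpha=0$, $A=mL\tilde L/\lambda^2$ and $0<\varepsilon\le\Delta$. A deterministic algorithm finds $w$ with $F(w)-F^*\le\varepsilon$ in*
$$O\Big((A\Delta/\varepsilon)^{2/5}+(1+\sqrt A)\log(2\Delta/\varepsilon)\Big)$$
*iterations. Each iteration uses one query, at most one proximal step as above, and $O(n^2)$ further operations.*

Thus the dependence $\varepsilon^{-1/2}$ of the FISTA-based methods improves to $\varepsilon^{-2/5}$. The extra work has the order of one gradient evaluation when the data are dense and the number of samples is proportional to $n$.

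### 3.3 Exclusive SVM and Other Non-smooth Losses + $\ell_e$ Regularization

The exclusive SVM is (1) with
$$f(w)=\sum_{i=1}^N\max\{1-Z_i^\top w,0\},$$
where the columns $Z_i$ of $Z$ are the samples multiplied by their labels.

**Theorem 7.** *Let the groups be any covering family, and let $\alpha\ge0$.*

*(a) For the exclusive SVM, let $G\ge\sqrt N\|Z\|$ be given. A deterministic algorithm that uses at most $k$ products with each of $Z$ and $Z^\top$ returns $y$ with*
$$F(y)-F^*=O\Big(\frac{G^2}{\lambda}\min\Big\{\frac1k,\frac m{k^2}\Big\}\Big).$$

*(b) For any convex $G$-Lipschitz loss, a deterministic algorithm making at most $k$ queries returns $y$ with*
$$F(y)-F^*=O\Big(\frac{G^2}{\lambda}\min\Big\{\frac1{\sqrt k},\frac m{k^{3/2}}\Big\}\Big).$$

Part (a) bounds the primal objective uniformly in $\alpha$, including $\alpha=0$. By comparison, the dual problem of Huang and Liu has a smoothness constant proportional to $1/\alpha$.

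## 4 Random Grouping Scheme

The random grouping scheme of Huang and Liu partitions the features into $m$ groups whose sizes differ by at most one. Their balance theorem concerns where the true features fall, and we do not modify it. We determine the query complexity of the resulting optimization problem.

**Theorem 8.** *Let $\alpha=0$, and let $\mathcal G$ be a partition into $m$ groups, each of size at least $2\lceil128k/m\rceil$. Every outcome of the random grouping scheme qualifies when $n\ge256k+2m$. Fix $L,\Delta,G,\lambda>0$ and any randomized algorithm that makes at most $k$ queries and outputs $\hat w$.*

*(a) There is a convex $L$-smooth $f\ge0$ with $f(0)\le\Delta$ such that*
$$\mathbb E F(\hat w)-F^*=\Omega\big(\min\{\Delta,E(k)\}\big).$$

*(b) There is a convex $G$-Lipschitz $f$, with a subgradient oracle, such that*
$$\mathbb E F(\hat w)-F^*=\Omega\big(G^2t_k/(\lambda\sqrt k)\big).$$

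Theorems 5 and 7(b) are therefore optimal for these partitions, and hence in the worst case over families of $m$ groups. The result also gives the price of using many groups: once $k\ge m\max\{1,\kappa\}$, the optimal error for smooth losses is proportional to $m^2$.

## 5 Conclusion

The optimal dimension-free rate for a smooth loss with the squared exclusive sparsity norm is $\Theta(1/k^4)$. A rate faster than $1/k^2$ is already available with quadratic work per iteration. Our results are theoretical, and we report no experiments.

Two questions remain open. We do not know whether the exponent 4 can be reached with $O(n^2)$ work per iteration. Our lower bounds concern general losses, so we also do not know the optimal rates for least squares or for the hinge loss.

## Supplemental Materials: Proofs

We use two classical inequalities.

- **Grünbaum's inequality** (see Lovász and Vempala, 2007). Under a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.
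- **Šidák's inequality** (Šidák, 1967). A centered Gaussian vector $Y$ satisfies $\mathbb P(|Y_j|\le r\text{ for all }j)\ge\prod_j\mathbb P(|Y_j|\le r)$.

We also use the fact that a nonnegative $L$-smooth function $g$ satisfies
$$\|\nabla g(x)\|^2\le2Lg(x), \tag{4}$$
which follows by taking one gradient step of length $1/L$.

### Proof to Lemma 1

Write $v=v(\ell)$.

(a) Since $h$ is homogeneous of degree two,
$$v\le(\ell+h)(w/2)=\frac{\ell(0)+(\ell+h)(w)}2-\frac{h(w)}4\le\frac{\ell(0)+v+D}2-\frac{\lambda\|w\|_e^2}8 .$$
Rearranging gives the claim.

(b) For any $T$, the last inequality in (2) gives
$$v+D\ge(\ell+h)(w_{T^c})+\langle c,w_T\rangle+h(w_T)\ge v+\langle c,w_T\rangle+\frac\lambda2\|w_T\|_e^2 .$$
Solving a quadratic inequality, we obtain for $\rho\ge0$ that
$$|\langle c,w_T\rangle|\le\rho\|w_T\|_e\quad\Longrightarrow\quad\|w_T\|_e\le2\rho/\lambda+\sqrt{2D/\lambda}. \tag{5}$$
For $T(x)=\{i:|c_i|\le x\}$, (2) allows $\rho=\sqrt m\,x$.

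Let $X\ge0$ be random with $\mathbb P(X\ge x)=(1+x^2/\theta^2)^{-1}$. Then $\mathbb EX=\pi\theta/2$ and $\mathbb Ew_{T(X)}=w/b$. Jensen's inequality and (5) prove (b).

(c) If $k\le m$, take $b=\mathbf 1$ and apply (5) with $T=\{1,\dots,n\}$ and $\rho=G$. If $k>m$, apply (b) with $\theta=G/\sqrt k$, so that $\sum_i\log b_i\le\|c\|^2/\theta^2\le k$. In both cases
$$\|w/b\|_e\le\pi G\sqrt{t_k}/\lambda+\sqrt{2D/\lambda}.$$
Now square and use $2\pi^2<20$. ∎

### Proof to Lemma 2

In each part, let $w$ belong to the stated set and survive the first $J$ cuts.

(a) We bound $\nu(K_J)$ from both sides. Restrictions of $\nu$ to convex sets are log-concave. Grünbaum's inequality, applied to both sides of each cut, gives
$$0<\nu(K_J)\le(1-1/e)^J\le e^{-0.458J}. \tag{6}$$
Survival implies $w+S\subseteq K_J$, where
$$S=\{x:|\langle u_j,x\rangle|\le r\text{ for all }j\le J\}.$$

Put $\sigma=r/10$ and $V(x)=\sqrt{1+x^2}$. Let $\xi_1,\dots,\xi_n$ be independent with density proportional to $e^{-V}$, and let $\nu_0$ be the law of $\sigma\xi$. From $|x|\le V(x)\le1+|x|$ we get $\mathbb E\xi_i^2\le2e<6$. The identity
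$$e^{-\sqrt q}=\int_0^\infty e^{-qx}\,\frac{e^{-1/(4x)}}{2\sqrt\pi\,x^{3/2}}\,dx$$
shows that $\xi_i$ is a mixture of centered Gaussians. Thus, conditionally on independent variances $\Lambda_i$ with $\mathbb E\Lambda_i<6$, the vector $\xi$ is centered Gaussian.

A centered Gaussian $Y$ with variance $xr^2$ satisfies $\mathbb P(|Y|\le r)\ge e^{-2x}$. For $x\le1/2$ this follows from Chebyshev's inequality. For $x\ge1/2$, bounding the density from below on $[-r,r]$ gives probability at least $e^{-1}\sqrt{2/(\pi x)}\ge e^{-2x}$.

The inequalities of Šidák and Jensen now yield
$$\nu_0(S)\ge\mathbb E\exp\Big(-\frac{2\sigma^2}{r^2}\sum_{j\le J}\sum_iu_{ji}^2\Lambda_i\Big)\ge e^{-0.12J}. \tag{7}$$

Next we compare $\nu(w+S)$ with $\nu_0(S)$. Since $V$ is even, $|V'|\le1$ and $V''\le1$,
$$\tfrac12\big(V(p+q)+V(p-q)\big)\le V(q)+\min\{p^2/2,|p|\}.$$
Apply this with $p=w_i/(\sigma b_i)$ and $q=x_i/(\sigma b_i)$, and note that $V(q)\le V(x_i/\sigma)$. It follows that the geometric mean of the densities of $\nu$ at $w+x$ and $w-x$ is at least $e^{-s-B}$ times the density of $\nu_0$ at $x$, where
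$$B=\min\Big\{\frac{\|w/b\|^2}{2\sigma^2},\frac{\|w/b\|_1}{\sigma}\Big\}\le50\min\Big\{\frac{R^2}{r^2},\frac{\sqrt m\,R}r\Big\}.$$
The factor $e^{-s}$ accounts for the normalization $\prod_ib_i^{-1}$.

The arithmetic mean of the two densities obeys the same bound. Integrating it over the symmetric set $S$ gives $\nu(w+S)\ge e^{-s-B}\nu_0(S)$. With (6) and (7), this implies $J/3\le s+B$.

(b) Let $J_1$ count the updates with $\omega>2$, and let $H_0$ be the initial matrix. Each such update multiplies $\det H$ by $1+\gamma$ and adds a positive semidefinite matrix of trace at most $\gamma/4$. Since $H_0\preceq I$ and $\log\det H_0\ge-2s$,
$$J_1\log(1+\gamma)-2s\le\log\det H\le\operatorname{tr}(H-H_0)\le\gamma J_1/4 .$$
As $\log(1+\gamma)\ge3\gamma/4$, we get $J_1\le4s/\gamma=16s^2$.

Consider $\Psi=(z-w)^\top H(z-w)$, which is initially at most $R^2$. An update with $\omega\le2$ changes $\Psi$ by
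$$-\frac r2\langle u,z-w\rangle+\frac{r^2\omega^2}{16}\le-\frac{r^2}4 .$$
For an update with $\omega>2$, put $p=\langle u,z-w\rangle/\omega$. Survival and Cauchy–Schwarz give $0\le p\le\sqrt\Psi$. Provided $\Psi\le4R^2$, the change in $\Psi$ is
$$-2\gamma Rp+\gamma^2R^2+\gamma(p-\gamma R)^2\le2\gamma^2R^2 .$$
These increases total at most $2\gamma^2R^2\cdot16s^2=2R^2$. By induction $\Psi\le3R^2$ throughout, so the proviso always holds. Since $\Psi\ge0$, at most $12R^2/r^2$ updates have $\omega\le2$. ∎

### Proof to Lemma 3

The query count follows from the stopping rule.

At an accepted step, the new point $y^+$ satisfies $y^+-x=a(z^+-z)$. Smoothness, convexity and $La\le\tau$ give
$$F(y^+)\le(\ell_x+h)(y^+)+\frac{La^2}2\|z^+-z\|^2\le(1-a)F(y)+a\zeta .$$
After $\lceil2/a\rceil$ accepted steps,
$$F(y)-\eta-D/8\le e^{-2}\cdot3D/8\le D/8,$$
which is (i).

Now consider a step that makes a cut. Put $d=\|z-z^+\|$, and suppose that $(\ell_x+h)(w)\le\eta$. The vector $\tau(z-z^+)$ is a subgradient of $\ell_x+h$ at $z^+$, so
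$$\eta\ge\zeta+\frac\tau2d^2-\tau\langle z-z^+,z-w\rangle .$$
Since $\zeta-\eta>D/8=\tau r^2/2$,
$$\langle z-z^+,z-w\rangle>\frac{r^2+d^2}2\ge rd .$$
Hence $d>0$ and $w$ survives the cut. If more than $M$ cuts are made, no point of $W$ survives all of them, which proves (ii). ∎

### Proof to Lemma 4

Run Algorithm 1 with $v=v(\ell)$, $W=W(\ell,D)$, the centroid rule, and $r=R\sqrt{t_k/k}$. We have
$$\min\{R^2/r^2,\sqrt m\,R/r\}=\min\{k/t_k,\sqrt{mk/t_k}\}=k.$$
Lemma 2 therefore gives capacity $153k$, and Lemma 3 gives the query count.

In outcome (i), keep $\ell$ and take the final $y$.

In outcome (ii), let $\mathcal L$ consist of $\ell$ and the queried tangents. Then
$$\max_{\ell'\in\mathcal L}(\ell'+h)(w)>v+D/2\qquad\text{for every }w .$$
On $W$ this is (ii), and outside $W$ it holds with $\ell'=\ell$. By the minimax theorem, applied to the compact simplex of weights on $\mathcal L$, some convex combination $\ell'$ has $v(\ell')\ge v+D/2$. Together with the original $y$, it forms a $(D/2)$-pair. ∎

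### Proof to Theorem 5

*Bounds on minorants.* For either choice of $\Delta$ we have $\|\nabla f(0)\|^2\le2LΔ$, by (4) in the case $f\ge0$. We also know a minorant with $v(\ell)\ge f(0)-\Delta$. For the first choice it is the zero function. For the second it is the tangent $\ell_0$ at the origin, because $h(w)\ge\lambda\|w\|^2/2$ gives
$$v(\ell_0)\ge f(0)-\|\nabla f(0)\|^2/(2\lambda). \tag{8}$$

Let $\ell\le f$ be any affine function with $v(\ell)\ge f(0)-\Delta$, and let $c$ be its slope. Then $f(0)-\Delta\le v(\ell)\le\ell(0)\le f(0)$. Applying (4) to $f-\ell$ gives $\|\nabla f(0)-c\|^2\le2L\Delta$. Consequently
$$\ell(0)-v(\ell)\le\Delta,\qquad\|c\|^2\le8L\Delta. \tag{9}$$

*Initialization.* Put $D_0=\min\{\Delta,E(1)\}$. If $\kappa\ge1$, then $y=0$ and the known minorant form a $D_0$-pair.

If $\kappa<1$, take $\ell=\ell_0$ and let $y$ minimize $\ell_0+h$. Optimality along the ray through $y$ gives $2h(y)=-\langle\nabla f(0),y\rangle$, so $\|y\|\le\|\nabla f(0)\|/\lambda$. Hence
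$$F(y)-v(\ell_0)\le L\|y\|^2/2\le\kappa^2\Delta=D_0 .$$
Moreover, $v(\ell_0)\ge f(0)-\Delta$ by (8).

Lemma 4 never decreases $v(\ell)$, so in both cases (9) holds in every phase.

*One phase.* Suppose that we hold a $D$-pair with $0<D\le D_0$. The function $E$ is continuous and decreases strictly to zero, so $D=E(k)$ for a unique real $k\ge1$.

- If $\kappa t_k\ge1$, Lemma 1(a) and (9) allow $b=\mathbf 1$ and $R^2=8\Delta/\lambda$. Then $LR^2t_k=8k^2D$.
- If $\kappa t_k<1$, Lemma 1(c) and (9) allow $R^2=160L\Delta t_k/\lambda^2+4D/\lambda$. Then $LR^2t_k=160k^2D+4\kappa t_kD\le164k^2D$.

In both cases Lemma 4 produces a $(3D/4)$-pair with $O(k)$ queries.

*Summation.* Put $D_j=(3/4)^jD_0=E(k_j)$. The function $k^4E(k)$ is nondecreasing, so $k_{j+1}\ge(4/3)^{1/4}k_j$. For $K\ge1$, the initialization and all phases with $k_j<K$ therefore use at most $CK$ queries, where $C$ is absolute. They leave a gap of at most $\min\{D_0,E(K)\}$.

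Given a budget $k\ge C$, take $K=k/C$ and use $E(K)\le C^4E(k)$. For $k<C$ the one-query initialization suffices, since $E(1)\le C^4E(k)$. ∎

### Proof to Theorem 6

Let $\Phi$ be $F$ for disjoint groups. Otherwise let $\Phi$ be (3) plus the indicator of the positive cone. In that case $\Phi(p,q)\ge F(p-q)$, with equality when $p$ and $q$ are the positive and negative parts of a vector. So $\min\Phi=F^*$, and the minimum is attained at the point $x^*$ that represents $w^*$ in this way.

We maintain a point $y$ and a number $v\le F^*$ with $\Phi(y)\le v+D$. Initially $y=0$, $v=f(0)-\Delta$ and $D=\Delta$.

At the start of a phase, let $w$ be the vector represented by $y$, and query $c=\nabla f(w)$. Let $\ell^*$ be the tangent of $f$ at $w^*$, with slope $c^*$. Optimality of $w^*$ gives $v(\ell^*)=F^*$ and $w^*\in W(\ell^*,0)$. By (9), $\|c^*\|^2\le8L\Delta$. By (4),
$$\|c-c^*\|^2\le2L(f-\ell^*)(w)\le2L(F(w)-F^*)\le2LD .$$
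In particular $\|c\|^2\le18L\Delta$. Choose
$$s=\max\{1,(A\Delta/D)^{1/5}\},\qquad\theta^2=2L(\Delta/s+D),\qquad b_i=1+c_i^2/\theta^2 .$$
Then $\sum_i\log b_i\le9s$. Since $|c_i-c_i^*|\le\theta$, we also have $1+(c_i^*)^2/\theta^2\le3b_i$. Lemma 1(b), applied to $\ell^*$, gives
$$\|w^*/b\|\le R:=3\pi\sqrt m\,\theta/\lambda .$$
In the formulation (3), give both copies of coordinate $i$ the weight $b_i$. Then $\|x^*/b\|\le R$, and the logarithms of the weights sum to at most $18s$.

Run Algorithm 1 on $\Phi$ with $W=\{x^*\}$, the dilation rule with $18s$ in place of $s$, and $r^2=R\sqrt{D/\tilde L}$. By Lemmas 2(b) and 3, the number of iterations is
$$O\Big(s^2+R\sqrt{\tilde L/D}\Big)=O\Big(s^2+\sqrt{A\Delta/(sD)}+\sqrt A\Big)=O\Big(1+\sqrt A+(A\Delta/D)^{2/5}\Big).$$
In outcome (i), take the new $y$. In outcome (ii) we have $F^*>v+D/2$, so keep the old $y$ and increase $v$ by $D/2$. Either way, $D$ can be replaced by $3D/4$. Summing over the phases with $D>\varepsilon$ proves the theorem. ∎

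### Proof to Theorem 7

(a) We use the smoothing of Nesterov (2005):
$$f_\mu(w)=\max_{u\in[0,1]^N}\ \langle u,\mathbf 1-Z^\top w\rangle-\frac\mu2\|u\|^2 .$$
This function is convex and $(\|Z\|^2/\mu)$-smooth, and its gradients have norm at most $G$. It increases as $\mu$ decreases, and $0\le f-f_\mu\le\mu N/2$. A query costs one product with each of $Z^\top$ and $Z$.

Put $D_j=(7/8)^jG^2/\lambda$ and $\mu_j=D_j/(4N)$. At the start of phase $j$ we maintain
$$\ell\le f_{\mu_j},\qquad\|\nabla\ell\|\le G,\qquad F(y)\le v(\ell)+D_j .$$
For $j=0$, take $y=0$ and the tangent of $f_{\mu_0}$ at the origin. As in (8), the gap is at most $D_0/8+G^2/(2\lambda)\le D_0$.

In phase $j$, define $k\ge1$ by $D_j=G^2t_k/(\lambda k)$. Lemma 1(c) allows $R^2=24G^2t_k/\lambda^2$. Apply Lemma 4 to $f_{\mu_j}$ with $L=4G^2/D_j$. Since $LR^2t_k/(kD_j)=96k$, this takes $O(k)$ queries.

The new gap for $F$ is at most $3D_j/4+D_j/8=D_{j+1}$. The new minorant lies below $f_{\mu_j}\le f_{\mu_{j+1}}$, and its slope is a convex combination of vectors of norm at most $G$. So the invariant is preserved. The summation in the proof of Theorem 5 now applies, with ratio $7/8$ and with $G^2t_k/(\lambda k)$ in place of $E(k)$.

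(b) Start from the $(G^2/\lambda)$-pair $(0,\ell_0)$. All slopes have norm at most $G$. Given a $D$-pair, define $k\ge1$ by $D=G^2t_k/(\lambda\sqrt k)$. Lemma 1(c) again allows $R^2=24G^2t_k/\lambda^2$.

Run Algorithm 1 with the centroid rule, $a=1$ and $r=D/(8G)$, stopping at the first accepted step if there is one. Since $R/r\le40\sqrt{k/t_k}$, the capacity is $O(k)$. The analysis of cuts in Lemma 3 does not use smoothness, so outcome (ii) is handled as in Lemma 4.

At an accepted step we have $x=z$, and
$$f(z^+)-\ell_z(z^+)\le2G\|z^+-z\|\le\frac\tau2\|z^+-z\|^2+\frac{2G^2}\tau .$$
As $2G^2/\tau=D/8$, we get $F(z^+)\le\zeta+D/8\le v+3D/4$. Thus $O(k)$ queries give a $(3D/4)$-pair, and the same summation completes the proof. ∎

### Proof to Theorem 8

We construct a random loss. By averaging, it suffices to bound the expected error of each deterministic algorithm.

*Coordinates.* Put $m'=\min\{m,128k\}$, $d=m'\lceil128k/m\rceil$ and $\lambda'=\lambda/m'$. Then $128k\le d\le256k$ and $m'/d=t_d$. Choose $d/m'$ disjoint pairs of features in each of $m'$ groups.

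Let $x_j(w)$ be the difference of the two coordinates in pair $j$, and let $P(w)$ be the sum of all $2d$ chosen coordinates. These linear forms are mutually orthogonal. Each $x_j$ has squared norm 2, and $P$ has squared norm $2d$. By Cauchy–Schwarz,
$$h(w)\ge\lambda'P(w)^2/2. \tag{10}$$

Let $a>0$, to be chosen below. For $\sigma\in\{\pm1\}^d$, define $w^\sigma$ by giving one coordinate of each pair the value $a$, so that $x(w^\sigma)=-a\sigma$, and setting all other coordinates to zero. Then $P(w^\sigma)=da$, and (10) is an equality at $w^\sigma$.

*The hidden function.* Put $\delta=a/(2d)$. Draw the pairs $(\sigma_j,o_j)$, $j\le d$, independently and uniformly from $\{\pm1\}\times\{1,\dots,d\}$. Define
$$\phi(x)=\max\Big\{0,\ \max_j(a+\sigma_jx_j-o_j\delta)\Big\},\qquad\psi(x)=\min_u\Big\{\phi(u)+\frac2\delta\|u-x\|^2\Big\}.$$
The function $\phi$ is convex and 1-Lipschitz. It satisfies $\phi(-a\sigma)=0$ and $\phi(0)\le a$, and $\phi(x)\ge a/2$ whenever some $\sigma_jx_j\ge0$. Its Moreau envelope $\psi$ is convex and $(4/\delta)$-smooth, with
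$$\max\{0,\phi-\delta/8\}\le\psi\le\phi .$$

Fix $x$ and put $T=\max_j(a+\sigma_jx_j-o_j\delta)$. A piece whose value at $x$ is at most $T-\delta$ is inactive in the open ball of radius $\delta/2$ about $x$. The minimizer defining $\psi(x)$ lies within $\delta/4$ of $x$, whether or not such pieces are deleted. Hence the pieces with values in $(T-\delta,T]$, together with the zero piece, determine $\psi(x)$ and $\nabla\psi(x)$. They also determine $\phi(x)$ and the gradient of its first maximal piece, which we use as the subgradient.

*Claim.* An algorithm that makes at most $k$ queries to $\phi$ or $\psi$ and outputs $\hat x$ has $\phi(\hat x)\ge a/2$ with probability at least $1/4$.

To prove the claim, represent index $j$ by a column of $2d$ cells $(\sigma,o)$, in which the cell $(\sigma_j,o_j)$ is marked. For a query $x$, give each cell of column $j$ the value $a+\sigma x_j-o\delta$. Scan the cells of all columns in decreasing order of value, breaking ties by a fixed rule, until a marked cell is met. Its value is $T$. Then continue through the cells of value greater than $T-\delta$. This determines the answer to the query.

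Call the inspection of a cell a *probe* if that cell has not been inspected before and the mark of its column has not yet been found. Other inspections reveal nothing new.

Given the past, an undiscovered mark is uniform on the unprobed cells of its column. Each probe therefore finds a mark with probability at least $1/(2d)$, and the first part of a scan makes at most $2d$ probes in expectation. The second part makes at most $2d$ probes, because $(T-\delta,T]$ contains at most one cell value for each column and sign. So the expected total is at most $4dk$, and for some fixed column $j$ the number $N_j$ of probes satisfies $\mathbb EN_j\le4k$.

Condition on the other columns, and run the procedure with column $j$ left unmarked. Let $B$ consist of the first $\lfloor d/4\rfloor$ cells probed in that column, or all of them if there are fewer. Let $x'$ be the output of this run. Both $B$ and $x'$ are independent of $(\sigma_j,o_j)$.

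The true run agrees with the unmarked run until the mark of column $j$ is probed. Thus $\hat x=x'$ whenever that mark lies outside $B$ and $N_j\le d/4$. By Markov's inequality,
$$\mathbb P(\sigma_j\hat x_j<0)\le\mathbb P(\sigma_jx'_j<0)+\mathbb P\big((\sigma_j,o_j)\in B\big)+\mathbb P(N_j>d/4)\le\frac12+\frac18+\frac{16k}d\le\frac34 .$$
This proves the claim.

(a) Choose $a$ so that $La^2/d=\min\{\Delta,E(d)\}/8$. Put
$$\gamma=\min\Big\{\lambda',\frac L{2d}\Big\},\qquad P_1=da\Big(1+\frac{\lambda'}\gamma\Big),\qquad f(w)=\frac{L\delta}8\psi(x(w))+\frac\gamma2\big(P(w)-P_1\big)^2 .$$
Both terms are nonnegative, convex and $L$-smooth. They depend on orthogonal subspaces, so $f$ is $L$-smooth.

At the origin the first term is at most $La^2/(16d)\le\Delta/128$. Since $\lambda'd=L/(\kappa t_d)$, the second is at most
$$\frac{2\lambda'^2d^2a^2}\gamma\le\frac{4Lda^2}{\min\{\kappa t_d,\kappa^2t_d^2\}}=\frac{4\Delta}{E(d)}\cdot\frac{La^2}d\le\frac\Delta2 .$$
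Hence $f(0)\le\Delta$.

The function $\gamma(P-P_1)^2/2+\lambda'P^2/2$ is minimized at $P=da$. By (10), $w^\sigma$ is therefore optimal, and every $w$ satisfies
$$F(w)-F^*\ge\frac{L\delta}8\psi(x(w)).$$
A query to $f$ is simulated by one query to $\psi$. By the claim, with probability at least $1/4$ the error is at least
$$\frac{L\delta}8\Big(\frac a2-\frac\delta8\Big)\ge\frac{La^2}{64d}=\frac{\min\{\Delta,E(d)\}}{512}.$$
Finally, $E(d)\ge256^{-4}E(k)$ because $k^4E(k)$ is nondecreasing.

(b) Choose $a=Gt_d/(2\lambda\sqrt d)$ and
$$f(w)=\frac G2\phi(x(w))-\frac G{2\sqrt d}P(w).$$
By orthogonality, $f$ is $G$-Lipschitz. The function $-GP/(2\sqrt d)+\lambda'P^2/2$ is minimized at $P=da$. As in (a), it follows that $F(w)-F^*\ge\frac G2\phi(x(w))$. By the claim, with probability at least $1/4$ the error is at least
$$\frac{Ga}4=\Omega\Big(\frac{G^2t_k}{\lambda\sqrt k}\Big).\qquad∎$$
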